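# Graph-Localized Offline Multi-Agent Reinforcement Learning: A Counterexample and a Short Proof of the Corrected Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline control of a large network is practical only if each agent can learn from its own neighborhood's logs. Theorem 3.6 of Anonymous (n.d.) bounds the loss of such a learner, relative to the global optimum, by a locality term, a shift term and an estimation term. We show that this theorem is false as stated: three agents on a path violate it. We then prove the same bound against the best $\kappa$-local policy, and against the global optimum whenever the shift assumption also covers that optimum. If no agent is isolated, the proof is one telescoping sum, applies to every learner, and needs only the shift term. For arbitrary graphs, we specify a pessimistic estimator and derive the stated estimation term from Bernstein's inequality.

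## 1. Introduction

Transmitters in a wireless network interact mainly with their neighbors. This suggests that offline multi-agent reinforcement learning (MARL) should need coverage of neighborhoods only. Anonymous (n.d.), called *the source* below, formalizes the idea and proposes the algorithm F-GLOFF. Its main proof combines a truncation lemma, a policy-difference lemma, a local-to-global corollary, two gap propositions and an imported offline RL theorem.

Two of these steps cannot be retained. First, exponential decay of action values (Qu et al., 2020; Lin et al., 2021) does not make local *policies* exponentially close to optimal. Zhang et al. (2023) do bound this gap, but polynomially, for a regularized objective and under further conditions. Second, the imported bound of Xie et al. (2021) scales as $(1-\gamma)^{-2}$, whereas the source claims $(1-\gamma)^{-3/2}$.

The first defect is fatal, so **we do not prove the theorem as printed**. We refute it and prove a corrected version with the same right-hand side. The contributions are:

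1. A counterexample that satisfies all of the source's assumptions, at every radius $\kappa\ge1$ (Theorem 3.6).
2. A short proof of the corrected guarantee (Theorem 3.7 and Corollary 3.8). An agent is a neighbor of its own neighbor, so the shift assumption already constrains the agent's own action. Unless some agent is isolated, no truncation or concentration is needed.
3. A direct proof of the estimation term, with no extra logarithms, for an estimator built from the statistics that clients already share (Proposition 4.1).

## 2. Offline MARL on an Interaction Graph

The agents $1,\dots,n$ are the vertices of an undirected graph, and $\mathcal N_i^\kappa$ is the ball of radius $\kappa$ around $i$. Agent $i$ has a state $s_i$, an action $a_i$ in a finite set $\mathcal A_i$, and a reward with $|r_i|\le R$. Write $b_i$ for the joint action of its neighbors and $H=1/(1-\gamma)$.

Let $V_i^\pi$ be the expected discounted sum of $r_i$ from the initial law $\mu$, and let $Q_i^\pi$ be the corresponding action-value function. Put $V^\pi=\sum_iV_i^\pi$. The four assumptions below are the source's and keep its numbering.

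**Assumption 2.1 (One-hop interactions).** The reward $r_i$ and the law of $s_i'$ depend only on the states and actions in $\mathcal N_i^1$.

**Assumption 2.2 (Markov contexts).** At each radius $\kappa$, agent $i$ has a context $x_i=\phi_i^\kappa(s_{\mathcal N_i^\kappa})$ in a finite set $\mathcal X_i$. Given $(s,a)$, the next context has law $P_i(\cdot\mid x_i,a_i,b_i)$.

Contexts are *full* if each $\phi_i^\kappa$ is the identity. The class $\Pi_\kappa$ consists of the policies $\prod_i\pi_i(a_i\mid x_i)$. Let $\pi^\star$ be globally optimal, let $\pi_\kappa^\star$ be optimal in $\Pi_\kappa$, and let $\widehat\pi\in\Pi_\kappa$ be the learned policy. The *localization gap* is
$$\Gamma_\kappa=V^{\pi^\star}-V^{\pi_\kappa^\star}.$$

**Pooled data.** The clients that observe $\mathcal N_i^\kappa$ hold $N_i$ transitions in total. The *pooled law* is the average of the laws of these transitions. Under it, $(x_i,a_i)$ has distribution $\bar d_i$ and $b_i$ has conditional distribution $\bar\nu_i(\cdot\mid x_i,a_i)$.

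**Conventions.** The source leaves several points implicit. Our positive results use the following conditions, and our counterexample satisfies both.

- **(C1)** The reward has the form $r_i(x_i,a_i,b_i)$. The source uses this when it defines a local reward by averaging over $b_i$. It is automatic for full contexts with $\kappa\ge1$.
- **(C2)** Each agent's transitions are independent, rewards lie in $[0,R]$, the per-agent optimal policies are chosen deterministic, and $n/\delta\ge2$. This is needed only for the estimation term. Independence and nonnegativity are also hypotheses of the result that the source imports.

## 3. Localized Policy Guarantees

**Assumption 3.1 (Exponential decay).** There are $c_{\rm loc}>0$ and $\rho\in(0,1)$ such that, for all stationary $\pi$, all $i$ and all $\ell\ge0$, changing $(s,a)$ outside $\mathcal N_i^\ell$ changes $Q_i^\pi(s,a)$ by at most $c_{\rm loc}\rho^{\ell+1}$.

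The source infers that $\Gamma_\kappa\le2nHc_{\rm loc}\rho^{\kappa+1}$. The following is a valid replacement.

**Proposition 3.2 (Localization by blocks).** *Suppose Assumption 3.1 holds and contexts are full. Partition the agents into blocks whose members are pairwise within distance $\kappa$. Let $\ell_i\in[1,\infty]$ be the distance from $i$ to the complement of its block. Then*
$$\Gamma_\kappa\le2Hc_{\rm loc}\sum_i\rho^{\ell_i}.$$

Each block acts greedily on its own truncated action values (Appendix B.2). This recovers the source's inequality at $\kappa=0$. On a path it gives order $nH/(\kappa+1)$ for fixed $c_{\rm loc}$ and $\rho$, an order attained in Theorem 3.6.

**Per-agent model and comparator.** Averaging $r_i$ and $P_i$ over $b_i\sim\bar\nu_i(\cdot\mid x_i,a_i)$ gives an MDP $\mathcal M_i$ on $\mathcal X_i\times\mathcal A_i$. Let $J_i(\sigma)$ be the value of a policy $\sigma$ in $\mathcal M_i$ from the projected initial law $\mu_i$. Let $\bar\pi_i^\star$ maximize $J_i$, and put
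$$\varepsilon_i=J_i(\bar\pi_i^\star)-J_i(\widehat\pi_i).$$

Call a stationary policy $\pi$ *$\tau$-admissible* if each $\pi(\cdot\mid s)$ is a product measure and its marginal $\pi_{-i}(\cdot\mid s)$ on $b_i$ satisfies
$$\|\pi_{-i}(\cdot\mid s)-\bar\nu_i(\cdot\mid x_i,a_i)\|_{\rm TV}\le\tau\qquad\text{for all }i,s,a_i.$$
The product condition holds for all deterministic policies and all policies in $\Pi_\kappa$.

**Assumption 3.3 (Near-neighbor shift).** The policies $\pi_\kappa^\star$, $\bigotimes_i\bar\pi_i^\star$ and $\widehat\pi$ are $\tau$-admissible.

**Lemma 3.4 (Local comparison).** *Suppose Assumption 2.2 and (C1) hold. Let $\pi$ and $\widehat\pi\in\Pi_\kappa$ be $\tau$-admissible, and put $\beta=2R\tau H^2$. For every agent $i$:*

- *(a)* $V_i^{\widehat\pi}\ge J_i(\widehat\pi_i)-\beta$;
- *(b)* $V_i^{\pi}\le J_i(\bar\pi_i^\star)+\beta$;
- *(c)* $V_i^{\pi}\le J_i(\widehat\pi_i)+3\beta$, *provided $i$ has a neighbor.*

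All three inequalities come from telescoping a value function of $\mathcal M_i$ along the true trajectory (Appendix B.1).

**Definition 3.5 (Bellman-consistent concentrability).** Let $d_i^\star$ and $\mathcal T_i$ be the normalized discounted occupancy and the Bellman operator of $\bar\pi_i^\star$ in $\mathcal M_i$. With $0/0=0$, set
$$C=\max_i\ \sup_{f:\mathcal X_i\times\mathcal A_i\to[0,RH]}\frac{\mathbb E_{d_i^\star}(f-\mathcal T_if)^2}{\mathbb E_{\bar d_i}(f-\mathcal T_if)^2}.$$

Let $S_\kappa=\max_i|\mathcal X_i|$, $A_{\max}=\max_i|\mathcal A_i|$, $N_\kappa=\min_iN_i$, and
$$\mathcal E=\sqrt{\frac{C\,H^3S_\kappa A_{\max}\log(n/\delta)}{N_\kappa}}.$$
The source claims that the four assumptions and $C<\infty$ give, with probability at least $1-\delta$,
$$V^{\pi^\star}-V^{\widehat\pi}\le6nHc_{\rm loc}\rho^{\kappa+1}+8nR\tau H^2+C_1n\mathcal E.\tag{1}$$
The other terms scale with the rewards, so we read $C_1$ as an absolute constant times $R$.

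**Theorem 3.6 (Counterexample).** *For every $\kappa\ge1$ and $\gamma\in(0,1)$, there is an instance with $n=\kappa+2$, full contexts and $R=C=1$ such that:*

- *Assumptions 2.1 and 2.2, (C1) and (C2) hold;*
- *Assumption 3.1 holds for every $\rho\in(0,1)$, with $c_{\rm loc}=1/\rho$;*
- *Assumption 3.3 holds with $\tau=0$ for every learner that uses only logged actions;*
- *every $\pi\in\Pi_\kappa$ has $V^{\pi^\star}-V^\pi\ge H/6$.*

*Consequently, (1) is false for every choice of $C_1$.*

In the example, all agents must agree, and the best common action depends on a coin seen only near one end of a path (Appendix B.3). As $N_\kappa\to\infty$, the right side of (1) tends to $6(\kappa+2)\rho^\kappa H$. This is below $H/6$ for small $\rho$, for instance when $\kappa=1$ and $\rho=1/200$. It is also below $H/6$ for $\rho=1/2$ and every $\kappa\ge9$.

**Theorem 3.7 (Corrected guarantee).** *Suppose Assumptions 2.2 and 3.3 and (C1) hold. Let $\pi$ be any $\tau$-admissible policy, such as $\pi_\kappa^\star$.*

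*(i) If no agent is isolated, then for every learner, including F-GLOFF,*
$$V^\pi-V^{\widehat\pi}\le8nR\tau H^2.$$

*(ii) On any graph, if (C2) holds and $C<\infty$, the estimator of Sec. 4 satisfies, with probability at least $1-\delta$,*
$$V^\pi-V^{\widehat\pi}\le4nR\tau H^2+500Rn\mathcal E.$$

**Corollary 3.8 (When the claimed bound holds).** *In either case of Theorem 3.7, inequality (1) holds with $C_1=500R$ and with $\pi_\kappa^\star$ in place of $\pi^\star$. It holds for $\pi^\star$ itself if $\pi^\star$ is $\tau$-admissible, or if $\Gamma_\kappa\le6nHc_{\rm loc}\rho^{\kappa+1}$. Under Assumption 3.1, the latter condition is automatic for full contexts at $\kappa=0$.*

Both results follow by subtracting the inequalities of Lemma 3.4 (Appendix B.1). In general, the loss $V^{\pi^\star}-V^{\widehat\pi}$ is at least $\Gamma_\kappa$ and exceeds it by at most the bound in Theorem 3.7. Thus $\Gamma_\kappa$ is exactly the term that must replace the first term of (1).

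## 4. Federated Pessimistic Estimation

### 4.1. Estimator

Fix an agent and rescale its rewards to $[0,1]$. Write $S=|\mathcal X_i|$, $A=|\mathcal A_i|$ and $N=N_i$. Let $\widehat{\mathbb E}$ average over the pooled tuples $(x,a,r,x')$. For $v:\mathcal X_i\to\mathbb R$, define a residual, a variance proxy and a tolerance:
$$e_v=r+\gamma v(x')-v(x),\qquad\psi_v=1+(v(x')-v(x))^2,\qquad\alpha=\frac{140}{N}\log\frac{200n(25A)^S}{\delta}.$$

A *test function* for a deterministic policy $\sigma$ is a map $w:\mathcal X_i\times\mathcal A_i\to[0,1/H]$ that vanishes when $a\ne\sigma(x)$. Set
$$\mathcal V(\sigma)=\Big\{v\in[0,H]^{\mathcal X_i}:\ \widehat{\mathbb E}[we_v-w^2\psi_v]\le\alpha\ \text{ for all test functions }w\Big\}.$$
This set is compact and contains $v\equiv H$. Writing $\mu_i(v)$ for the mean of $v$ under $\mu_i$, the estimator returns
$$\widehat\pi_i\in\arg\max_\sigma L(\sigma),\qquad L(\sigma)=\min_{v\in\mathcal V(\sigma)}\mu_i(v).$$

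The rule is a variance-weighted form of the pessimism of Xie et al. (2021) and Zanette & Wainwright (2022). It needs only visit counts, transition counts and reward sums, and it does not need to know $C$. It differs from F-GLOFF, whose fixed softmax grid need not contain a near-optimal policy. We make no claim of computational efficiency.

### 4.2. Coverage and guarantee

**Proposition 4.1 (Estimation error).** *Suppose Assumption 2.2, (C1) and (C2) hold and $C<\infty$. For each $i$, with probability at least $1-\delta/n$,*
$$\varepsilon_i\le11R\sqrt{CH^3\alpha}\le500R\,\mathcal E.$$

The proof applies one concentration bound to the residual of $v-\theta v^2$, for a small $\theta>0$. The quadratic correction produces a negative term that cancels the variance (Appendix C). Since $C$ and $N_i$ refer to pooled data, the result also covers the source's federated estimation term.

## 5. Conclusion

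Exponential decay of action values does not give an exponentially small localization gap, so the source's theorem needs a different comparator or an added hypothesis. After either repair, its bound follows from one telescoping sum, together with a single-agent estimate when some agent is isolated.

The proof also shows how strong Assumption 3.3 is. For an agent with a neighbor, it places the learned policy near the comparator without any use of the data. A guarantee that assumes nothing about the learned policy would be a useful next step.

## 6. Impact Statement

This work is theoretical. It cautions against using value decay alone to certify that a local network controller is close to a centralized one.

## References

Anonymous. Graph-localized offline federated multi-agent reinforcement learning for wireless networks. Manuscript submitted to ICML, n.d.

Azar, M. G., Munos, R., and Kappen, H. J. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91, 2013.

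Congeduti, E., Mey, A., and Oliehoek, F. A. Loss bounds for approximate influence-based abstraction. arXiv:2011.01788, 2020.

Jung, K. and Shah, D. Local approximate inference algorithms. arXiv:cs/0610111, 2006.

Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

Kearns, M. and Singh, S. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49, 2002.

Li, G., Shi, L., Chen, Y., Chi, Y., and Wei, Y. Settling the sample complexity of model-based offline reinforcement learning. *Annals of Statistics*, 52(1), 2024.

Lin, Y., Qu, G., Huang, L., and Wierman, A. Multi-agent reinforcement learning in stochastic networked systems. *NeurIPS*, 2021.

Maurer, A. and Pontil, M. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.

Qu, G., Lin, Y., Wierman, A., and Li, N. Scalable multi-agent reinforcement learning for networked systems with average reward. *NeurIPS*, 2020.

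Singh, S. P. and Yee, R. C. An upper bound on the loss from approximate optimal-value functions. *Machine Learning*, 16, 1994.

Sobel, M. J. The variance of discounted Markov decision processes. *Journal of Applied Probability*, 19, 1982.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Xi, S. and Xie, T. Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753, 2026.

Xie, T., Cheng, C.-A., Jiang, N., Mineiro, P., and Agarwal, A. Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*, 2021.

Zanette, A. and Wainwright, M. J. Bellman residual orthogonalization for offline reinforcement learning. arXiv:2203.12786, 2022.

Zhang, Y., Qu, G., Xu, P., Lin, Y., Chen, Z., and Wierman, A. Global convergence of localized policy iteration in networked multi-agent reinforcement learning. *Proc. ACM Meas. Anal. Comput. Syst.*, 7(1), 2023.

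Zurek, M. and Chen, Y. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.

## A. Related Work

**Local models.** Parts (a) and (b) of Lemma 3.4 are simulation and performance-difference arguments (Kearns & Singh, 2002; Kakade & Langford, 2002). Their closest multi-agent precedents are the approximate-influence bounds of Congeduti et al. (2020) and the shift step in the source's Corollary C.3. Part (c) adds the use of the shift assumption at a neighboring agent.

**Localization gaps.** Zhang et al. (2023) already point out that earlier exponential-decay results do not compare local and centralized optima. Proposition 3.2 combines approximate greedification (Singh & Yee, 1994) with graph partitioning, as used for approximate inference by Jung & Shah (2006).

**Offline estimation.** Pessimism at the initial distribution follows Xie et al. (2021), and testing residuals against weights follows Zanette & Wainwright (2022). Li et al. (2024) obtain the rate $\sqrt{CH^3S/N}$, up to logarithms, with an efficient algorithm and a leave-one-out analysis. Zurek & Chen (2026) obtain sharp logarithms under a generative model.

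**Variance arguments.** Our quadratic correction is a pointwise form of the total-variance argument (Sobel, 1982; Azar et al., 2013). Residual-dependent forms appear in Li et al. (2024) and Xi & Xie (2026). Lemma C.2 is an empirical Bernstein bound in the spirit of Maurer & Pontil (2009), proved by a standard net argument (Vershynin, 2018).

## B. Proofs for the Localized Policy Guarantees

### B.1. Local comparison and the corrected guarantee

*Proof of Lemma 3.4.* If two laws are within total variation $\tau$, the means they give to a function with values in $[-RH,RH]$ differ by at most $2RH\tau$.

Let $v$ and $q$ be the value and action-value functions of a policy $\sigma$ in $\mathcal M_i$. By definition, $q(x_i,a_i)$ is the $\bar\nu_i$-average over $b_i$ of
$$r_i(x_i,a_i,b_i)+\gamma\sum_{x'}P_i(x'\mid x_i,a_i,b_i)v(x')\ \in[-RH,RH].$$
Run an admissible policy $\pi$ in the true system. Given $(s_t,a_{i,t})$, the neighbors' action has law $\pi_{-i}(\cdot\mid s_t)$. Hence
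$$\Big|\mathbb E^\pi\big[r_{i,t}+\gamma v(x_{i,t+1})\mid s_t,a_{i,t}\big]-q(x_{i,t},a_{i,t})\Big|\le2RH\tau.$$
Subtract $v(x_{i,t})$ from both terms, take expectations, and sum with weights $\gamma^t$. The first term telescopes, giving
$$\Big|V_i^\pi-J_i(\sigma)-\sum_{t\ge0}\gamma^t\,\mathbb E^\pi\big[q(x_{i,t},a_{i,t})-v(x_{i,t})\big]\Big|\le\beta.\tag{2}$$

(a) Apply (2) to the policy $\widehat\pi$ with $\sigma=\widehat\pi_i$. Every expectation in the sum is zero.

(b) Take $\sigma$ optimal in $\mathcal M_i$ from every context. Then $q\le v$ and $J_i(\sigma)=J_i(\bar\pi_i^\star)$.

(c) Take $\sigma=\widehat\pi_i$, and let $j$ be a neighbor of $i$. Fix $s$ and any $a_j$. The laws of $b_j$ under $\pi(\cdot\mid s)$ and $\widehat\pi(\cdot\mid s)$ are both within $\tau$ of $\bar\nu_j(\cdot\mid x_j,a_j)$. Since $a_i$ is a coordinate of $b_j$, its two laws are within $2\tau$ of each other. Under $\widehat\pi$, the mean of $q(x_i,a_i)$ is $v(x_i)$. So each expectation in (2) is at most $4RH\tau$, and the sum is at most $2\beta$. ∎

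*Proof of Theorem 3.7.* Subtracting (a) from (c) gives $V_i^\pi-V_i^{\widehat\pi}\le4\beta$. Summing over $i$ proves (i).

Subtracting (a) from (b) gives $V_i^\pi-V_i^{\widehat\pi}\le2\beta+\varepsilon_i$. Proposition 4.1, proved in Appendix C, and a union bound over agents give (ii). ∎

*Proof of Corollary 3.8.* Apply Theorem 3.7 to $\pi_\kappa^\star$, or to $\pi^\star$ if it is admissible. For the remaining case, add $\Gamma_\kappa$ to the bound for $\pi_\kappa^\star$. The statement at $\kappa=0$ is Proposition 3.2 with singleton blocks. ∎

### B.2. Localization by blocks

*Proof of Proposition 3.2.* Take $\pi^\star$ optimal from every state, and put $Q^\star=\sum_iQ_i^{\pi^\star}$. In $Q_i^{\pi^\star}$, freeze all coordinates outside the block of $i$ at reference values. The block contains $\mathcal N_i^\ell$ for every $\ell<\ell_i$, so the change is at most $c_{\rm loc}\rho^{\ell_i}$. The sum $\widetilde Q$ of the frozen functions is therefore within $\epsilon=c_{\rm loc}\sum_i\rho^{\ell_i}$ of $Q^\star$.

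The function $\widetilde Q(s,\cdot)$ can be maximized block by block, and each agent sees the state of its whole block. Hence some deterministic $\pi\in\Pi_\kappa$ is greedy for $\widetilde Q$. It satisfies $Q^\star(s,\pi(s))\ge\max_aQ^\star(s,a)-2\epsilon$ for all $s$. Telescoping along its trajectory gives $V^{\pi^\star}-V^\pi\le2H\epsilon$. ∎

On a path, use consecutive blocks of $\kappa+1$ agents, the last possibly shorter. At most $n/(\kappa+1)$ edges are cut, and each contributes at most $2\rho/(1-\rho)$ to $\sum_i\rho^{\ell_i}$.

### B.3. The counterexample

*Proof of Theorem 3.6.* Take the path $1,\dots,n$ with $n=\kappa+2$ and actions in $\{0,1\}$. Agent 1's state is a coin $\xi$ with $\Pr(\xi=1)=1/3$. It is drawn afresh at every time, including time zero, independently of the past. Every other agent has a single state. Contexts are full, and the rewards are
$$r_1=\mathbf 1\{a_1=a_2\}\,\frac{1+\mathbf 1\{a_1=\xi\}}2,\qquad r_i=\mathbf 1\{a_i=a_{i-1}\}\quad(i\ge2).$$

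*Structural assumptions.* Rewards are one-hop and the next state is independent of $(s,a)$. This gives Assumptions 2.1 and 2.2 and (C1). It also shows that, for every stationary $\pi$, the function $Q_i^\pi$ equals $r_i$ plus a constant. The variation in Assumption 3.1 is thus at most $1$ for $\ell=0$ and is zero for $\ell\ge1$. So $c_{\rm loc}=1/\rho$ works for every $\rho$.

*The gap.* The total reward is $n$ if all actions equal $\xi$. It is $n-\frac12$ if all equal $1-\xi$, and at most $n-1$ otherwise. Hence $V^{\pi^\star}=nH$.

Agent $n$ is at distance $\kappa+1$ from agent 1. Under any policy in $\Pi_\kappa$, its action is independent of the current coin, so $\Pr(a_n\ne\xi)\ge1/3$. The expected loss per step is therefore at least $1/6$. Equality holds exactly for the all-zero policy, which is thus $\pi_\kappa^\star$.

*Coverage and shift.* Log independent transitions in which each agent independently plays $1$ with probability $\eta\in[0,1/3)$. Then $\bar\nu_i$ is a product of Bernoulli($\eta$) laws.

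In $\mathcal M_i$, actions do not affect transitions. Action $0$ earns at least $(1-\eta)/2$, and action $1$ earns at most $\eta$. So $\bar\pi_i^\star\equiv0$, and $C=1/(1-\eta)$ by Lemma C.1. The all-zero policy is $2\eta$-admissible.

Now set $\eta=0$. Then $C=1$, and a learner that uses only logged actions returns the all-zero policy. Assumption 3.3 holds with $\tau=0$. ∎

**Which learners are covered.** With ties broken toward action $0$, planning in the source's count-penalized model uses only logged actions, because an unlogged action is a self-loop with the lowest possible reward. The estimator of Sec. 4 does too, because on these data the all-zero policy has the smallest set $\mathcal V(\sigma)$.

More generally, take any $\eta<1/3$ and any learner with $\varepsilon_i\to0$ in probability, as the source's estimation step asserts. Every context has probability at least $1/3$ and a positive action gap, so $\widehat\pi_i(1\mid x)\to0$ in probability. For any fixed $\tau>2\eta$, Assumption 3.3 then holds with probability tending to one. For the parameters given after Theorem 3.6, small $\eta$ and $\tau$, and large $N_\kappa$, inequality (1) fails surely. The failure therefore persists under logging with full support.

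**The invalid step.** Inequality (2) in the source's Appendix C.3 asserts that some policy in $\Pi_\kappa$ matches $\pi^\star$ pointwise on the truncated action values. In our example truncation is exact, and the unique maximizer is $(\xi,\dots,\xi)$. Agent $n$ cannot implement it.

## C. Proofs for Federated Pessimistic Estimation

Fix an agent, drop its index, and take $R=1$. Let $\mathbb E$ denote expectation under the pooled law. By Assumption 2.2 and (C1), the conditional mean reward and the next-context law given $(x,a)$ are those of $\mathcal M$.

### C.1. Coverage

**Lemma C.1.** *For rewards in $[0,1]$, the supremum in Definition 3.5 equals $\max_{x,a}d^\star(x,a)/\bar d(x,a)$.*

*Proof.* The density ratio is clearly an upper bound. Conversely, change the reward of $\mathcal M$ at one pair $(x,a)$ to a different value in $[0,1]$. Let $f$ be the action-value function of $\bar\pi^\star$ for the changed reward. Then $0\le f\le H$, and $f-\mathcal Tf$ is a nonzero multiple of the indicator of $(x,a)$. ∎

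### C.2. Concentration on a linear space

We use Bernstein's inequality in the following form. If $Y_1,\dots,Y_N$ are independent and centered, with $|Y_t|\le M$ and $\sum_t\operatorname{Var}Y_t\le W$, then
$$\Pr\Big(\Big|\sum_tY_t\Big|\ge y\Big)\le2\exp\Big(-\frac{y^2}{2W+2My/3}\Big).$$

**Lemma C.2.** *Let $\mathcal L$ be a fixed linear space of bounded functions of a tuple, of dimension at most $D$. With probability at least $1-4\cdot25^De^{-N\alpha/140}$, every $g\in\mathcal L$ with $\|g\|_\infty\le1$ satisfies*
$$|\widehat{\mathbb E}g-\mathbb Eg|\le\tfrac12\widehat{\mathbb E}g^2+\alpha.\tag{3}$$

*Proof.* Give $\mathcal L$ the norm $\|g\|=\max\{\|g\|_\infty,(\mathbb Eg^2/\alpha)^{1/2}\}$. A maximal $\frac12$-separated subset $K$ of the unit ball is a $\frac12$-net. Comparing volumes gives $|K|\le5^D$.

Every $f$ of the form $h$ or $hh'$, with $h,h'\in K$, has $|f|\le1$ and $\mathbb Ef^2\le\alpha$. Apply Bernstein's inequality with $M=2$, $W=N\alpha$ and $y=N\alpha/8$. With the stated probability, $|(\widehat{\mathbb E}-\mathbb E)f|\le\alpha/8$ for all of these at most $2\cdot25^D$ functions.

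The norm of a linear functional is at most twice its largest absolute value on a $\frac12$-net. Use this once for the linear form, and once in each argument for the bilinear form. For all $g\in\mathcal L$, we obtain
$$|(\widehat{\mathbb E}-\mathbb E)g|\le\tfrac\alpha4\|g\|,\qquad|(\widehat{\mathbb E}-\mathbb E)g^2|\le\tfrac\alpha2\|g\|^2.$$
If $\|g\|\le1$, the first bound gives (3). If $\|g\|>1\ge\|g\|_\infty$, then $\mathbb Eg^2=\alpha\|g\|^2$. The second bound then gives $\widehat{\mathbb E}g^2\ge\frac\alpha2\|g\|^2\ge\frac\alpha2\|g\|$, and the first again gives (3). ∎

### C.3. The estimation bound

*Proof of Proposition 4.1.* Put $\theta=\sqrt{C\alpha/H}$. The first claim is $\varepsilon\le11\theta H^2$. Since $\varepsilon\le H$, we may assume $\theta H\le1/3$.

For $v$ with values in $[0,H]$, both $r+\gamma v(x')$ and $v(x)$ lie in $[0,H]$. Also $e_v=(r-v(x')/H)+(v(x')-v(x))$. Therefore
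$$|e_v|\le H,\qquad|e_v|\le1+|v(x')-v(x)|,\qquad e_v^2\le2\psi_v.\tag{4}$$

Let $m=d^\star/\bar d$. By Lemma C.1, $0\le m\le C$. Moreover, $m$ vanishes when $a\ne\bar\pi^\star(x)$, and $\mathbb Em=1$. Telescoping along $\bar\pi^\star$ gives
$$\mathbb E[me_u]=\frac{J(\bar\pi^\star)-\mu(u)}H\qquad\text{for all }u:\mathcal X\to\mathbb R.\tag{5}$$

*The good event.* Let $v^\sigma$ be the value function of $\sigma$ in $\mathcal M$. Apply Lemma C.2 with $D=S+1$ to the spaces
$$\mathcal L_\sigma=\{we_{v^\sigma}:\ w(x,a)=0\text{ for }a\ne\sigma(x)\},$$
one for each deterministic $\sigma$, and to
$$\mathcal L_\star=\{m\cdot(cr+\gamma u(x')-u(x)):\ c\in\mathbb R,\ u\in\mathbb R^{\mathcal X}\}.$$
Taking $c=0$ and $u\equiv-H$ shows that $m\in\mathcal L_\star$. There are at most $2A^S$ spaces. By the choice of $\alpha$, inequality (3) holds on all of them with probability at least $1-\delta/n$. We work on this event.

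*Pessimism.* If $w$ is a test function for $\sigma$, then $we_{v^\sigma}$ is bounded by $1$ and has mean zero by the Bellman equation. By (3) and (4), $v^\sigma\in\mathcal V(\sigma)$. Thus $L(\sigma)\le J(\sigma)$ for every $\sigma$, and
$$J(\widehat\pi)\ge L(\widehat\pi)\ge L(\bar\pi^\star).\tag{6}$$

*Quadratic correction.* Fix $v\in\mathcal V(\bar\pi^\star)$. Put $\Delta=v(x')-v(x)$ and $u=v-\theta v^2$. The map $y\mapsto y-\theta y^2$ has slope in $[0,1]$ on $[0,H]$. Hence $0\le u\le v$ and $|u(x')-u(x)|\le|\Delta|$. Expanding the square gives
$$e_u=(1-2\theta v(x))\,e_v-\theta\gamma\Delta^2+\theta\big(2rv(x)-v(x)^2/H\big).$$
Here $2rv(x)-v(x)^2/H\le H$ and $\gamma\Delta^2=\psi_v-1-\Delta^2/H\ge\psi_v-2H$. Therefore
$$e_u-3\theta H\le(1-2\theta v(x))\,e_v-\theta\psi_v.\tag{7}$$

Define
$$p=\frac{\theta m}{4C}\in[0,\theta/4],\qquad w=p\,(1-2\theta v(x)),\qquad g=p\,(e_u-3\theta H)\in\mathcal L_\star.$$
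Then $0\le w\le p\le1/H$, so $w$ is a test function for $\bar\pi^\star$. Applying (4) to $u$ gives $|e_u-3\theta H|\le\min\{2H,\,2+|\Delta|\}$. Thus $\|g\|_\infty\le1$ and $g^2\le5p^2\psi_v$. From (7) and $\theta\ge4p$,
$$g+\tfrac12g^2\le we_v-4p^2\psi_v+\tfrac52p^2\psi_v\le we_v-w^2\psi_v.$$

The right side has empirical mean at most $\alpha$, because $v\in\mathcal V(\bar\pi^\star)$. So (3) gives $\mathbb Eg\le2\alpha$. By (5) and $u\le v$,
$$J(\bar\pi^\star)-\mu(v)\le J(\bar\pi^\star)-\mu(u)\le3\theta H^2+\frac{8C\alpha H}{\theta}=11\theta H^2.$$
Choose $v$ attaining $L(\bar\pi^\star)$ and use (6). This proves the first claim.

*Constants.* Since $25A\le2^{5A}$, $200\le2^8$ and $n/\delta\ge2$,
$$S\log(25A)+\log(200n/\delta)\le14\,SA\log(n/\delta).$$
Finally, $11\sqrt{140\cdot14}<500$. Restoring the factor $R$ gives $\varepsilon_i\le500R\,\mathcal E$. ∎
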